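# Order Barriers for Gradient-Directional Methods with Memory in $n$ Variables

Claude

*Autonomous unpublished manuscript*

We consider iterations for a regular zero of a smooth function $f$ of $n\ge2$ variables that move along the gradient. Each step evaluates the derivatives of orders $0,\dots,s$, where $s\ge1$, and $r$ more values of $f$ on the gradient line. With unlimited memory and arbitrary Borel step rules, the supremum of the R-orders is shown to lie in $(q+\frac12,\,q+1]$, where $q=(s+1)2^r$. For the data of the directional Newton, Halley and quasi-Halley methods it lies in $(2.973,2.985)$, $(3.997,3.998)$ and $(4.79,5]$, respectively. Along a fixed direction the same data give all orders below $3$, $4$ and $6$.

## 1. Introduction

Throughout, *smooth* means $C^\infty$, and $A\asymp B$ means that $A=O(B)$ and $B=O(A)$. The *gradient line* of $f:\mathbb R^n\to\mathbb R$ at $x$ is $L(x):=x+\mathbb R\nabla f(x)$. A zero of $f$ is *regular* if $\nabla f\neq0$ there.

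For the equation $f(x)=0$, Levin and Ben-Israel [7], [8] studied three iterations that move from $x$ to a point of $L(x)$:

$$\text{Newton,}\qquad y:=x-\frac{f(x)}{\|\nabla f(x)\|^2}\nabla f(x),\tag{1a}$$

$$\text{Halley,}\qquad x_+:=x+\frac{y-x}{1-\chi(x)f(x)},\quad \chi:=\frac{\nabla f\cdot f''\nabla f}{2\|\nabla f\|^4},\tag{1b}$$

$$\text{quasi-Halley,}\qquad x_+:=x+\frac{y-x}{1-f(y)/f(x)}.\tag{1c}$$

The first two have orders 2 and 3. The order of (1c), left open in [7], is also 3, see Remark 2. The Halley method is shown in [7] to be cubic for nearly constant directions as well, so the choice of direction does not show in its order. Other directional formulas are analyzed in [1] and [2].

The scalar quasi-Halley method of [3] takes its extra information from the previous iterate, at no cost in evaluations. We ask how far the methods (1) can be improved by any such use of old data.

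**Definition 1.** Let $s\ge1$ and $r\ge0$. In iteration $k=0,1,\dots$, a *gradient method of type* $(s,r)$

- evaluates $f$, and then all its partial derivatives of orders $1,\dots,s$, at $x^k$,
- chooses points $z^{k,1},\dots,z^{k,r}\in L(x^k)$ in turn, evaluating $f$ at each, and
- chooses $x^{k+1}=:z^{k,r+1}\in L(x^k)$.

Each choice is an arbitrary Borel function of $x^0$ and of all the numbers received so far.

The methods (1a), (1b), (1c) have types $(1,0)$, $(2,0)$, $(1,1)$.

**Definition 2.** A method has *order* (R-order) *at least* $p$ if the following holds for every smooth $f$, every regular zero $\bar x$, and every neighborhood of $\bar x$. From each $x^0$ close enough to $\bar x$, the iterates converge to a zero $x^*$ in that neighborhood, and $\|x^k-x^*\|=O(\exp(-cp^k))$ for some $c>0$. The supremum of these $p$, over all gradient methods of type $(s,r)$ in $\mathbb R^n$, is denoted $p_n(s,r)$.

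We use the abbreviations

$$\mu:=s+1,\qquad q:=\mu2^r,\qquad P:=q+1.$$

Without memory, interpolation on $L(x^k)$ gives order $q$, see [6], [9]. For scalar stationary methods without memory this is maximal, see [5, Corollary 1.3]. With memory, scalar Hermite interpolation gives every order below $(s+2)2^r$. Brent, Winograd and Wolfe [4] proved that for $r=0$ the value $s+2$ cannot be exceeded. A method with a fixed direction is a scalar method, so it achieves these orders in every dimension. For square systems, in contrast, Woźniakowski [11] showed that memory does not raise the order in his class of stationary methods.

Gradient methods fall strictly between these two situations. For every $n\ge2$ we prove that

- $p_n(s,r)\le q+1$, see § 3,
- $p_n(s,0)<s+2$, with an explicit gap, see § 4, and
- explicit methods with finite memory have order above $q+\frac12$, and come much closer to the upper bounds when $r\le1$, see § 5.

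The upper bounds hold for almost every function in a Gaussian family, whenever the iterates converge to a regular zero at which the gradient trajectory has nonzero curvature. The bounds are compared in § 6. In particular, $s+2-p_n(s,0)\sim(s+2)^{-(s+2)}$ as $s\to\infty$.

We take from [4] the use of perturbations that preserve all earlier data, and from [10] Gaussian conditioning on adaptive data. What we add is the geometry of the polygon $x^0,x^1,\dots$, and perturbations adapted to it.

## 2. The polygon of gradient steps

Let $n\ge2$, let $\bar x$ be a regular zero of a smooth $f$, and let $B$ be a small closed ball centered at $\bar x$, on which $|f|<1$. Use orthonormal coordinates $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$, with the $u$-axis at an angle of at most $\pi/4$ to $\nabla f(\bar x)$. Put

$$F:=f_v/f_u,\qquad \lambda:=f_u+f_v\cdot F,\qquad K:=F_u+F_vF.$$

The line $L(x)$ has direction $(1,F(x))$. Gradient steps are therefore Euler steps for the equation $v'=F(u,v)$, whose solutions satisfy $v''=K$.

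**Definition 3.** A regular zero $\bar x$ is *curved* if $f''(\bar x)\nabla f(\bar x)$ is not a multiple of $\nabla f(\bar x)$.

If the $u$-axis is along $\nabla f(\bar x)$, then $K(\bar x)=f_{uv}(\bar x)/f_u(\bar x)$, and $\bar x$ is curved exactly when $K(\bar x)\ne0$.

**Definition 4.** Fix $0<\theta\le\frac12$. Points $y_0,\dots,y_l\in B$, with residuals $e_i:=|f(y_i)|$, form a *chain* if

$$y_{i+1}\in L(y_i),\qquad e_i>0,\qquad e_{i+1}\le\theta e_i\qquad(i<l).$$

For a chain we write $(u_i,v_i):=y_i-y_l$, $F_i:=F(y_i)$ and $\varepsilon_i:=e_i+e_{i+1}/e_i$. We evaluate $\lambda$ and $K$ at $y_l$. Square brackets denote divided differences.

**Lemma 1.** *If $B$ and $\theta$ are small enough, every chain satisfies, for $i<m\le l$,*

$$\|y_i-y_l\|=O(e_i),\qquad u_i=\frac{f(y_i)}{\lambda}(1+O(\varepsilon_i)),\qquad |u_i-u_m|\asymp e_i,\tag{2a}$$

$$d_i:=v_i-u_iF_i=-u_iu_{i+1}(K+O(\varepsilon_i)).\tag{2b}$$

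*For $0\le a\le b\le l$,*

$$v[u_a,\dots,u_b]=O(1)-\sum_{i=a}^{\min(b,\,l-2)}\frac{u_iu_{i+1}(K+O(\varepsilon_i))}{\prod_{a\le m\le b,\ m\ne i}(u_i-u_m)}.\tag{2c}$$

*The constants depend only on $f$, $\bar x$ and, in (2c), on $b-a$.*

*Proof of (2a).* By the mean value theorem,

$$f(y_i)-f(y_{i+1})=\lambda_i(u_i-u_{i+1}),\qquad\lambda_i=\nabla f(\zeta_i)\cdot(1,F_i),$$

with $\zeta_i$ between $y_i$ and $y_{i+1}$. Since $\lambda_i\asymp1$, step $i$ has length $\asymp e_i$. Summing gives the first estimate. Hence $\lambda_i=\lambda+O(e_i)$ and $u_i=f(y_i)/\lambda_i+O(e_{i+1})$, which gives the other two.

*Proof of (2b).* Both sides vanish for $i=l-1$. For $i\le l-2$,

$$d_i=\sum_{m=i+1}^{l-1}(u_m-u_{m+1})(F_m-F_i)=u_{i+1}(F_{i+1}-F_i)+O(e_{i+1}^2).$$

Now use $F_{i+1}-F_i=(u_{i+1}-u_i)(K+O(e_i))$ and (2a).

*Proof of (2c).* By the implicit function theorem, the equation $v=uF(y_l+(u,v))$ has a smooth solution $v=\gamma(u)$ for $|u|\le\operatorname{diam}B$, with $\gamma(0)=0$. Each derivative of $\gamma$ is bounded uniformly in $y_l$ and in the axes. For $\eta_i:=v_i-\gamma(u_i)$ we have

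$$\eta_i=d_i+u_i\big(F_i-F(y_l+(u_i,\gamma(u_i)))\big)=d_i+O(e_i\|\eta_i\|).$$

So $\eta_i$ also has the expansion (2b), and $\eta_{l-1}=\eta_l=0$. The divided differences of $\gamma$ are $O(1)$, and Lagrange's formula for those of $\eta$ gives the sum. $\square$

The line $L(y_i)$ passes through $y_l+(0,d_i)$ and has bounded slope. At a curved zero, with the $u$-axis along $\nabla f(\bar x)$ and with $B,\theta$ small enough, (2b) therefore gives

$$\operatorname{dist}(y_l,L(y_i))\ge c\,e_ie_{i+1}\qquad(i\le l-2),\tag{3}$$

with $c>0$.

## 3. An order barrier for gradient methods

Let $f_0$ be any smooth function, let $\sigma>0$, and consider

$$f(x):=f_0(x)+\sigma\sum_\alpha\xi_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},\tag{4}$$

where $\alpha$ runs over multi-indices and the $\xi_\alpha$ are independent standard normal variables. Almost surely $\xi_\alpha=O(1+|\alpha|)$, so the series is entire.

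Fix a method and a starting point. Given an evaluation point $w$, call a polynomial $g=\sum g_\alpha x^\alpha$ *invisible* if adding it to $f$ changes none of the numbers received before $f(w)$. Put $\|g\|^2:=\sum\alpha!\,g_\alpha^2$.

**Lemma 2.** *For each evaluation point $w$, let $b(w)$ be a Borel function of the numbers received before $f(w)$. Almost surely $f$ vanishes at no evaluation point, and*

$$|f(w)-b(w)|\ge\frac{|g(w)|}{k^2\|g\|}$$

*for all large $k$, all $w=z^{k,m}$, and all invisible $g\ne0$.*

*Proof.* The $t$-th number received is a known quantity plus $\sigma\langle\xi,c_t\rangle$. Here $c_t\in\ell^2$ is obtained by applying the $t$-th evaluation to the functions $x^\alpha/\sqrt{\alpha!}$, and is determined by the earlier numbers. Let $Q_t$ project orthogonally on the complement of $\operatorname{span}(c_1,\dots,c_t)$.

Given the first $t$ numbers, $\xi-Q_t\xi$ is known, and $Q_t\xi$ is a centered Gaussian sequence with covariance $Q_t$. This follows by induction: $c_{t+1}$ is conditionally fixed, and $\langle Q_t\xi,c_{t+1}\rangle$ is uncorrelated with $Q_{t+1}\xi$, hence independent of it.

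If number $t+1$ is $f(w)$, it is therefore conditionally normal, with standard deviation $\sigma\|Q_tc_{t+1}\|$. The event $|f(w)-b(w)|<\|Q_tc_{t+1}\|/k^2$ has probability at most $1/(\sigma k^2)$. By the Borel–Cantelli lemma, only finitely many of these events occur.

For invisible $g$, the vector $(\sqrt{\alpha!}\,g_\alpha)$ is orthogonal to $c_1,\dots,c_t$, so $|g(w)|\le\|g\|\,\|Q_tc_{t+1}\|$. This proves the inequality. If $w$ has not been used before, some invisible $g$ has $g(w)\neq0$. The conditional variance is then positive, and $f(w)\ne0$ almost surely. $\square$

Our polynomials $g$ will be products of $O(k)$ factors with bounded degrees and coefficients. Since $\|g\|\le\sqrt{(\deg g)!}\,\sum|g_\alpha|$, Lemma 2 then gives

$$|f(w)-b(w)|\ge|g(w)|\exp(-O(k^2)).\tag{5}$$

**Theorem 1.** Let $n\ge2$, fix a gradient method of type $(s,r)$ and a point $x^0$, and let $f$ be given by (4). Almost surely, if the iterates converge to a curved regular zero, there is a constant $C$ such that

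$$|f(x^k)|\ge\exp\big(-C(q+1)^k\big),\qquad k=0,1,\dots$$

*Proof.* Fix $f$ for which Lemma 2 holds with $b=0$. Center $B$ at the limit, and choose the axes, $B$ and $\theta$ so that (2) and (3) hold. Constants may depend on $f$ and on the run, but not on $k$.

For an evaluation point $z$, put $a(z):=-\log|f(z)|$ if $z\in B$, and $a(z):=0$ otherwise. Let

$$a_k:=a(x^k),\qquad Z_k:=\sum_{m=1}^ra(z^{k,m}).$$

Call $w=z^{k,m}$ a *record* if $w\in B$ and $|f(w)|\le\theta|f(z)|$ for all earlier evaluation points $z\in B$. If $w$ is not a record, then

$$a(w)\le\max\{a(z):z\text{ earlier than }w\}+\log(1/\theta).\tag{6}$$

*Step 1: point factors.* Let $k_0$ be large, and let $w=z^{k,m}$ be a record with $k\ge k_0$. Then $x^k,w$ is a chain, so by (2a) the distance from $w$ to the complement of $B$ is bounded below. Since $f$ is Lipschitz on $B$, every earlier point $z$ satisfies $\|w-z\|\ge c\exp(-a(z))$.

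There is an affine function with gradient of norm at most 1 that vanishes at $z$ and equals $\min(1,\|w-z\|)$ at $w$. We call it the *point factor* of $z$. Its coefficients are bounded, and its value at $w$ is at least $c\exp(-a(z))$.

*Step 2: line factors.* Let $j(k)$ be the least $j\ge k_0$ such that $x^j,\dots,x^k$ is a chain, and put

$$T_k:=\mu\sum_{i\le k}a_i+\sum_{i<j(k)}Z_i.$$

We claim that a record $w=z^{k,m}$ satisfies

$$a(w)\le T_k+\sum_{m'<m}a(z^{k,m'})+O(k^2).\tag{7}$$

Indeed, $x^{j(k)},\dots,x^k,w$ is a chain. For $j(k)\le i<k$, take an affine function with unit gradient that vanishes on $L(x^i)$ and equals $\operatorname{dist}(w,L(x^i))$ at $w$. By (3) this value is at least $c\exp(-a_i-a_{i+1})$. This one factor vanishes at $x^i$, at $x^{i+1}$, and at all of $z^{i,1},\dots,z^{i,r}$. We count it towards each of these points.

Each iterate is counted at most twice, and $\mu\ge2$. Multiply the line factors together, and include point factors until each of $x^0,\dots,x^k$ is counted $\mu$ times, and every other earlier point once. The product is invisible, and (5) gives (7).

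*Step 3: growth.* Let $M_k$ be the least $M$ such that

$$T_i\le MP^i\quad(k_0\le i\le k),\qquad a(z^{i,m})\le2^{m-1}MP^i\quad(0\le i\le k,\ 1\le m\le r+1).$$

Take $k\ge k_0+2$ and $M=M_{k-1}$. If $j(k)=j(k-1)$, then

$$T_k=T_{k-1}+\mu a_k\le MP^{k-1}(1+\mu2^r)=MP^k.$$

Otherwise $j(k)=k$ and $a_k\le a_{k-1}+\log(1/\theta)$. Since $Z_i\le(2^r-1)MP^i$,

$$T_k\le T_{k-1}+\mu a_k+\sum_{i<k}Z_i\le MP^{k-1}\Big(1+\frac qP+\frac{(2^r-1)P}{q}\Big)+O(1).$$

The bracket is less than $2+2^r\le2+q/2\le P$. So $T_k\le MP^k+O(1)$ in both cases.

Induction on $m$, using (6) or (7), now gives $a(z^{k,m})\le2^{m-1}MP^k+O(k^2)$. Hence $M_k\le M_{k-1}+O(k^2P^{-k})$. The sequence $M_k$ is bounded, and $a_k=O(P^k)$. $\square$

**Remark 1.** Some hypothesis like curvature is needed. For $f(x)=\varphi(a\cdot x)$ or $f(x)=\varphi(\|x\|^2)$ all iterates lie on one line, and the scalar methods are available.

## 4. The Newton and Halley data

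For $r=0$, Theorem 1 gives only the scalar bound $s+2$. To approach that bound, a method would have to gain as much from its old iterates as if they were collinear. By (2c), however, their divided differences of high order contain large terms. We show that the method cannot make these terms cancel without losing accuracy. The details are in Appendix A.

**Theorem 2.** Let $n\ge2$ and $r=0$, so that $q=s+1$ and $P=s+2$. Put

$$\bar p:=P-\frac{q^2}{A},\qquad A:=P^{P+2}+q(2P+1).\tag{8}$$

Fix a gradient method of type $(s,0)$ and a point $x^0$, and let $f$ be given by (4). Almost surely, if the iterates converge to a curved regular zero, then

$$\limsup_{k\to\infty}\big|\log|f(x^k)|\big|^{1/k}\le\bar p.$$

## 5. Gradient methods with memory

**Theorem 3.** Let $n\ge2$ and $q<p<P$. In each of the following cases there is a gradient method of type $(s,r)$ and order at least $p$, which retains only $\nabla f(x^0)$ and the data of the last $P+1$ iterations.

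- (a) $r=0$ and $\;p-q<q\big(p^{-1}+\dots+p^{-q}+(p-q)p^{-P}\big)$.
- (b) $r=1$ and $\;p-q<(q-1)\big(p^{-1}+\dots+p^{-q}\big)$.
- (c) $r\ge1$ and $\;p-q<\frac q2\big(p^{-1}+p^{-2}\big)$.

*Proof.* Take the $u$-axis along $\nabla f(x^0)$. Let $h=P$, $q$, $2$ in cases (a), (b), (c), respectively. In iteration $k$ put $j:=k-h$ if $k\ge h$, and $j:=k$ otherwise. If an evaluation finds an exact zero, the method moves there and stays. If a formula below is undefined, the method chooses $x^k$.

*The prediction.* Let $z\in L(x^k)$, and let $\tau$ and $\tau_i$ be the $u$-coordinates of $z$ and $x^i$. Pass a polynomial curve $v=V_z(u)$, of degree at most $k-j+1$, through $x^j,\dots,x^k,z$. Put $\varphi_z(u):=f(u,V_z(u))$.

By the chain rule, the stored data determine $\varphi_z,\dots,\varphi_z^{(s)}$ at $\tau_j,\dots,\tau_k$. Let $\Phi(z)$ be the value at $\tau$ of the Hermite interpolant of these numbers. Computing $\Phi(z)$ needs no new evaluation, and

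$$f(z)-\Phi(z)=W(z)R(z),\qquad W(z):=\prod_{i=j}^k(\tau-\tau_i)^\mu,\tag{9}$$

where $R(z)$ is a divided difference of $\varphi_z$ of order $\mu(k-j+1)$.

*Estimates of the remainder.* Put $e_i:=|f(x^i)|$, $\omega_i:=e_{i+1}/e_i^q$ and $\Pi:=e_j\cdots e_{k-1}$, with $\Pi=1$ if $j=k$. Assume inductively that $x^0,\dots,x^k\in B$ and $\omega_i\le C_0$ for $i<k$. The constant $C_0$ is fixed below.

If $x^0$ is close enough to $\bar x$, the iterates form a chain and lie within $O(e_0)$ of $x^0$. For $z$ in the segment

$$I:=\{z\in L(x^k)\cap B:\ |f(z)|\le\theta e_k\},$$

the points $x^j,\dots,x^k,z$ also form a chain, and $|W(z)|\asymp(e_k\Pi)^\mu$. We claim that for $y,z\in I$,

$$R(z)=O(1),\qquad R(z)-R(y)=O(\|z-y\|/\Pi)\qquad\text{if }k-j\le q,\tag{10a}$$

$$R(z)=O(\Lambda^\mu),\qquad\Lambda:=1+\max_{j\le i<k}\omega_i/e_j\qquad\text{if }k-j=P.\tag{10b}$$

The numerators in (2c) are $O(e_ie_{i+1})=O(\omega_ie_i^P)$, and each factor in the corresponding denominator has modulus at least $ce_i$. So the divided differences of $v$ of order at most $P$ are $O(1)$. In (10a), $V_z$ therefore has bounded coefficients, and $R=O(1)$.

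For the second estimate in (10a), let $V$ interpolate $x^j,\dots,x^k$ alone. Then $V_z(u)=V(u)+D\prod_{i=j}^k(u-\tau_i)$, where

$$D=\frac{F(x^k)-V[\tau_k,\tau]}{\prod_{i=j}^{k-1}(\tau-\tau_i)}=O(1).$$

Differentiation gives $dD/d\tau=O(1/\Pi)$. By the Hermite–Genocchi integral formula, $R$ is a function of $(D,\tau)$ with bounded first derivatives. This proves (10a).

In (10b) there is also a divided difference of order $P+1$. Each of its denominators has a factor of modulus $\asymp e_j$, so it is $O(\Lambda)$. The nodes span an interval of length $O(e_j)$, and $\Lambda e_j=O(1)$. On that interval the derivatives of $V_z$ are therefore $O(1)$ up to order $P$, $O(\Lambda)$ in order $P+1$, and zero beyond. In the chain rule for $\varphi_z^{(\mu(P+1))}$, each term contains at most $\mu$ derivatives of $V_z$ of order $P+1$. This proves (10b).

*Solving the predicted equation.* For an approximation $\Psi$ of $f$, consider the correction

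$$z_+:=z-\frac{\Psi(z)}{\|\nabla f(x^k)\|^2}\nabla f(x^k).\tag{11}$$

Within $O(e_k)$ of $x^k$ we have $f(z_+)=f(z)-\Psi(z)(1+O(e_k))$, so

$$|f(z_+)|=O\big(e_k|f(z)|+|f(z)-\Psi(z)|\big).\tag{12}$$

Start at the Newton point of $x^k$, and apply (11) $N:=\mu(P+1)$ times with $\Psi=\Phi$. Call the result $y$. All trial points have residual $O(e_k^2)$ and lie in $I$. Since $e_k^N\le(e_k\Pi)^\mu$, we obtain

$$|f(y)|=O\big((e_k\Pi)^\mu\big)\ \text{ if }k-j\le q,\qquad |f(y)|=O\big((e_k\Pi\Lambda)^\mu\big)\ \text{ if }k-j=P.$$

*Case (a).* Set $x^{k+1}:=y$. For $k\ge h$,

$$\omega_k=O\Big(\big(e_{k-1}\cdots e_{j+1}\,(e_j+\max_{j\le i<k}\omega_i)\big)^q\Big).\tag{13a}$$

*Case (b).* Evaluate $f$ at $z^{k,1}:=y$. This determines $R(y)$ by (9). For $\Psi:=\Phi+R(y)W$, (10a) gives

$$f(z)-\Psi(z)=O\big(e_k^\mu\Pi^{\mu-1}\|z-y\|\big).$$

Obtain $x^{k+1}$ from $y$ by $N$ corrections (11) with this $\Psi$. The trial points stay within $O(|f(y)|)$ of $y$, so (12) gives $e_{k+1}=O(|f(y)|\,e_k^\mu\Pi^{\mu-1})$. Thus

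$$\omega_k=O(\Pi^{q-1}).\tag{13b}$$

*Case (c).* Set $z^{k,1}:=y$. Obtain $z^{k,m+1}$ by inverse Hermite interpolation on $L(x^k)$, as in [6], using $x^k$ with multiplicity $\mu$ and $z^{k,1},\dots,z^{k,m}$. Its residual is $O(\pi_m)$, where $\pi_m:=e_k^\mu\prod_{m'\le m}|f(z^{k,m'})|$. Hence $\pi_{m+1}=O(\pi_m^2)$ and $e_{k+1}=O(\pi_1^{2^{r-1}})$. Thus

$$\omega_k=O(\Pi^{q/2}).\tag{13c}$$

*Convergence and order.* For $k<h$ the same estimates give $\omega_k=O(1)$, with a constant that does not involve $C_0$. Take this constant as $C_0$. For $k\ge h$, each of (13a)–(13c) contains a positive power of $e_{k-1}$, so $\omega_k\le C_0$ if $e_0$ is small. This closes the induction. The iterates converge to a zero $x^*$, with $\|x^k-x^*\|=O(e_k)$, and $\omega_k\to0$.

Given a large $H$, choose $k_1\ge P$ so that $e_i,\omega_i\le\exp(-H)$ for $i\ge k_1-P$, and put $c:=Hp^{-k_1}$. The bounds

$$e_i\le\exp(-cp^i),\qquad\omega_i\le\exp(-c(p-q)p^i)\tag{14}$$

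hold for $k_1-P\le i\le k_1$. Suppose they hold up to $k-1\ge k_1$. The first follows for $k$ from $e_k=\omega_{k-1}e_{k-1}^q$. Substituting in (13) gives $\omega_k\le C\exp(-c(p-q+\delta)p^k)$, where $\delta>0$ is the difference between the two sides of the assumed inequality. If $H\delta\ge\log C$, the second bound follows too. $\square$

## 6. Comparison of orders

**Corollary 1.** Let $n\ge2$, $s\ge1$ and $r\ge0$. Then:

- (a) $q+\frac12<p_n(s,r)\le q+1$.
- (b) If $r=1$, then $p_n(s,1)>q+1-1/q$.
- (c) If $r=0$, then
$$\frac{q^2}{P^{P+2}+q(2P+1)}\le P-p_n(s,0)<\frac1{P^P}.$$
The ratio of these two bounds tends to 1 as $s\to\infty$.

*Proof.* The origin is a curved regular zero of $f_0=x_1(1+x_2)$. For small $\sigma$, the function (4) therefore has a curved regular zero with positive probability, and all zeros near it are curved and regular. Given a method, Theorem 1 holds almost surely for all rational starting points at once, and so does Theorem 2 if $r=0$. Since $|f(x^k)|=O(\|x^k-x^*\|)$, the upper bounds follow.

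The conditions of Theorem 3 are open in $p$. Conditions (a) and (c) hold at $p=q+\frac12$. At $p=q+1-1/q$, condition (b) reduces to $p^q>q^2$, which is true. Finally, multiplying condition (a) by $(p-1)p^P$ turns it into

$$(P-p)\big(p^{P+1}-qp+q\big)>q.\tag{15}$$

At $p=P-P^{-P}$ we have $p^{P+1}\ge P^{P+1}-P-1$. The left side of (15) then exceeds $P-P^{-P}(P+1+q^2)>q$. $\square$

Substitution shows that (15) holds for $s=1$, $p=2.973$ and for $s=2$, $p=3.997$. Condition (b) of Theorem 3 holds for $s=1$, $p=4.79$. The values of (8) for $s=1,2$ are $3-\frac4{257}$ and $4-\frac9{4123}$. This gives Table 1.

| Data | $(s,r)$ | Method (1) | Along the gradient, with memory | Fixed direction, with memory |
|---|---|---|---|---|
| Newton | $(1,0)$ | 2 | $2.973<p_n<2.985$ | every $p<3$ |
| Halley | $(2,0)$ | 3 | $3.997<p_n<3.998$ | every $p<4$ |
| quasi-Halley | $(1,1)$ | 3 | $4.79<p_n\le5$ | every $p<6$ |

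Table 1. Orders obtainable from the same data when $n\ge2$.

The last column comes from classical inverse Hermite interpolation [9]. On a fixed line, each new residual is bounded by a constant times the product of the residuals used, counted with multiplicity. With full memory, the logarithm of this product is multiplied by $s+2$ at an iterate and by $2$ at each other point. The orders with finite memory tend to $(s+2)2^r$.

**Remark 2.** The step (1c) is the Newton–secant step of [9], taken on $L(x)$. Write

$$f(x+t(y-x))=f(x)\big(1-t+t^2\psi(t)\big).$$

For bounded $t$ we have $\psi=\chi f+O(f^2)$ and $\psi'=O(f^2)$, with $\chi$ and $f$ evaluated at $x$. Substituting $t=1/(1-\psi(1))$ gives $f(x_+)=\chi^2f^3+O(f^4)$. So the order of (1c) is exactly 3.

## 7. Conclusions

For smooth functions of $n\ge2$ variables, following the gradient lowers the best order obtainable with memory, for every type $(s,r)$.

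- Along a fixed direction, memory raises the order $q$ by almost $2^r$. Along the gradient, the best gain is more than $\frac12$ and at most $1$.
- No gradient method is cubic on the Newton data alone. The extra information used by (1b) and (1c) cannot be replaced by memory.
- The data of (1c) support order $4.79$, and no order above $5$.

The exact values of $p_n(s,r)$ are not determined here. Our orders count evaluations only and assume exact arithmetic.

## Appendix A: Proof of Theorem 2

*Proof.* We keep the notation of the proof of Theorem 1, and put

$$e_i:=|f(x^i)|,\qquad\rho_i:=f(x^{i+1})/f(x^i)^P.$$

Fix $f$ for which Lemma 2 holds both with $b=0$ and with $b(x^{i+2})=\rho_if(x^{i+1})^P$. Below, $k$ is large.

*Step 1: the loss in one iteration.* Let $S_k:=k^3+\sum_{i\le k}a_i$, so that $a_k=S_k-S_{k-1}+O(k^2)$. By (6) and (7),

$$a_{k+1}\le q\sum_{i\le k}a_i+O(k^2).$$

Hence $S_{k+1}\le PS_k$. Define

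$$t_k:=PS_k-S_{k+1}=qS_k-a_{k+1}+O(k^2),\qquad\beta_k:=\frac{t_k}{PS_k}.$$

Then $t_k\ge0$, $0\le\beta_k<1$, and $S_{k+1}=P(1-\beta_k)S_k$. We bound the average of the $\beta_k$ from below.

Put $j:=k-P-1$. Call $k$ *good* if $\beta_i\le1/(10P)$ for the $P+3$ indices $j-1\le i\le k$. Let $k$ be good. For $j\le i\le k+1$,

$$\big(q-\tfrac1{10}-o(1)\big)S_{i-1}\le a_i\le\big(q/P+o(1)\big)S_i.$$

So $x^j,\dots,x^{k+1}$ are records, and they form a chain. Since $P/q\le\frac32$,

$$e_{i+1}\le e_i^{P-1/5},\qquad\varepsilon_i=O(e_i)\qquad(j\le i\le k).\tag{A.1}$$

*Step 2: the numbers $\rho_j$ and $\rho_{j+1}$ are separated.* We have $\log|\rho_j|=Pa_j-a_{j+1}=t_j-t_{j-1}+O(k^2)$. Therefore

$$1+|\rho_j|\le\exp(t_j+O(k^2)).\tag{A.2}$$

Apply (5) at the record $x^{j+2}$, with the second choice of $b$. Take for $g$ the $q$-th power of the product of the point factors of $x^0,\dots,x^{j+1}$. After division by $e_{j+1}^P$,

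$$|\rho_{j+1}-\rho_j|\ge\exp\big(Pa_{j+1}-qS_{j+1}-O(k^2)\big)=\exp(-t_j-O(k^2)).\tag{A.3}$$

Together, (A.2) and (A.3) give

$$\Gamma:=\frac{|\rho_{j+1}-\rho_j|}{e_j(1+|\rho_j|)}\ge\exp\big(a_j-2t_j-O(k^2)\big).\tag{A.4}$$

*Step 3: a large divided difference.* Apply Lemma 1 to the chain $x^j,\dots,x^{k+1}$, writing $(u_i,v_i)=x^i-x^{k+1}$. The norm $\|K\|$ is bounded below. Let

$$\nu:=K/\|K\|,\qquad D:=\nu\cdot v[u_j,\dots,u_{k+1}].$$

In the expansion (2c) of $D$, each denominator has $P+2$ factors. By (2a) and (A.1), the terms $i=j$ and $i=j+1$ contribute, up to factors $1+O(e_j)$,

$$-\|K\|\frac{u_{j+1}}{u_j^{P+1}}\qquad\text{and}\qquad\|K\|\frac{u_{j+2}}{u_ju_{j+1}^P}.$$

A term with $i\ge j+2$ is bounded by a constant times

$$\frac{e_ie_{i+1}}{e_je_{j+1}e_i^P}\le\frac{e_i^{4/5}}{e_{j+1}^2}\le1,$$

because $\frac45(P-\frac15)>2$. Also $u_{i+1}/u_i^P=\lambda^{P-1}\rho_i(1+O(e_j))$ for $i=j,j+1$. Thus

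$$D=\|K\|\lambda^{P-1}\frac{\rho_{j+1}-\rho_j}{u_j}+O(1+|\rho_j|+|\rho_{j+1}|).$$

Since $|\rho_{j+1}|\le|\rho_j|+|\rho_{j+1}-\rho_j|$ and $e_j\to0$, there are constants $c,C>0$ with

$$\frac{|D|}{1+|\rho_j|}\ge c\,\Gamma-C.\tag{A.5}$$

*Step 4: an invisible polynomial.* Let $U(u)$, of degree at most $P+1$, interpolate the values $\nu\cdot v_i$ at $u_j,\dots,u_k$. By (2c) and (A.1), its Newton coefficients of order at most $P$ are $O(1)$. In the coefficient of order $P+1$, the term $i=j$ is $O(|\rho_j|)$, and each term $i>j$ is $O(e_i^{4/5}/e_j)=O(1)$. So, in coordinates centered at $x^{k+1}$, the polynomial

$$G(u,v):=\frac{\nu\cdot v-U(u)}{1+|\rho_j|}$$

has bounded coefficients. It vanishes at $x^j,\dots,x^k$, and Newton's remainder formula gives

$$|G(x^{k+1})|=\frac{|D|}{1+|\rho_j|}\prod_{i=j}^k|u_i|.$$

Multiply $G$ by the point factors of $x^0,\dots,x^{j-1}$, and raise the product to the power $q$. The result is invisible for $w=x^{k+1}$.

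If $\Gamma\ge2C/c$, then (A.5) and (5), with $b=0$, give $a_{k+1}\le q(S_k-\log\Gamma)+O(k^2)$. That is,

$$t_k\ge q\log\Gamma-O(k^2).$$

If $\Gamma<2C/c$, the same inequality holds because $t_k\ge0$. By (A.4), every good $k$ therefore satisfies

$$t_k\ge q(a_j-2t_j)-O(k^2).\tag{A.6}$$

*Step 5: averaging.* Divide (A.6) by $S_j\ge j^3$. We have $t_k\le P^{P+2}\beta_kS_j$ and $t_j=P\beta_jS_j$. Also

$$\frac{a_j}{S_j}=1-\frac1{P(1-\beta_{j-1})}+o(1)\ge\frac qP-\beta_{j-1}-o(1).$$

Consequently, for good $k$,

$$P^{P+2}\beta_k+2qP\beta_j+q\beta_{j-1}\ge\frac{q^2}P-o(1).\tag{A.7}$$

The coefficients on the left add up to the constant $A$ of (8). Put $\delta:=q^2/(PA)$.

Discard finitely many initial indices, and let $b_N$ count the $i\le N$ with $\beta_i>1/(10P)$. At least $N-(P+3)b_N-O(1)$ indices $k\le N$ are good. Sum (A.7) over them. Only terms $\beta_i\le1/(10P)$ occur, each with total coefficient at most $A$. Adding the $b_N$ larger terms gives

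$$\sum_{i\le N}\beta_i\ge\delta\big(N-(P+3)b_N\big)+\frac{b_N}{10P}-o(N)\ge\delta N-o(N).$$

The last inequality uses $10(P+3)q^2\le A$. For $P=3$ this reads $240\le257$, and for $P\ge4$ it follows from $20P^3\le P^{P+2}$.

By the inequality of arithmetic and geometric means,

$$\limsup_{N\to\infty}S_N^{1/N}\le P(1-\delta)=\bar p.$$

Since $a_N\le S_N$, the theorem follows. $\square$
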